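# The First-Order Optimal Delay of Quickest Change Detection with Many Weak, Rarely Transmitting Sensors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study minimax quickest change detection with $N$ independent, identical sensors that receive no feedback and transmit in a fraction $\epsilon$ of the slots before the change. Sensor memory and packet size are unrestricted. Let $\gamma$ be the required average run length (ARL) and $\theta$ the standard deviation of the log-likelihood ratio of one sample. We consider the joint limit in which the delay $d$ grows, $\ln d=o(\ln\gamma)$, transmissions are rare ($\epsilon d\to0$), and the sensors are individually weak ($\theta^2d=o(\ln\frac1{\epsilon d})$). For Gaussian mean shifts, and for other light-tailed models in a moderate deviation range, the optimal Lorden and Pollak delays are asymptotic to the root of
$$N\epsilon d\;\Psi\Big(\theta\sqrt{2d\ln\tfrac1{\epsilon d}}\Big)=\ln\gamma ,$$
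where $\Psi$ is an explicit maximum over the Strassen ball. The optimum is attained by censoring a weighted sum of recent samples and sending pulses without payload. For the weakest signals the weights form a quarter cosine, and the delay is $\frac\pi2\sqrt{d_c/(\epsilon\ln\frac1{\epsilon d_c})}$, where $d_c=2\ln\gamma/(N\theta^2)$. In that range, for Gaussian data and under one further growth condition, we also find the order of the optimal delay with feedback.

## I. Introduction

A monitoring network should report a change quickly and should seldom raise a false alarm. Lorden [2] and Pollak [3] gave the minimax formulations of this task. Wireless sensors add a third requirement, because they spend most of their life waiting for the change and each transmission drains a battery.

Ren, Chen, Johansson and Shi [1] proposed to meet this requirement by censoring. Their sensor has no memory and no feedback, and decides from the current sample whether to send it. Among stationary rules of this kind, the one with the largest post-censoring Kullback–Leibler (K-L) divergence is first-order optimal. If local memory [5], [6] or feedback [7] is allowed, and only $\gamma$ grows, then any fixed positive budget attains the centralized delay to first order.

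The latter results describe networks in which one sensor can recognize the change on its own, or can report many times before the alarm is due. A dense network of weak sensors may be able to do neither. The energy budget then determines the leading term of the delay. This paper computes that term over all feedback-free strategies. Our contributions are the following.

1. We prove a lower bound that allows arbitrary memory, clocks, private randomization and packet contents, and that accounts for the information carried by silence. It holds in the regime described in the abstract, stated precisely as Assumption 1. (Theorem 3.1)
2. We attain the bound by placing a linear filter in front of a threshold censor. The decision maker only counts pulses. This determines the optimal delay, and the formula depends on the observation model only through $\theta$. (Theorems 3.2 and 3.3)
3. For the weakest Gaussian signals, under one further growth condition, we determine the optimal delay with free feedback up to constant factors. The part of the delay caused by the budget then no longer depends on $\gamma$. (Theorem 3.4)

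Several earlier works are related. Censoring was introduced for static detection in [9], and [10] gives error exponents for large censoring networks. The level-triggered scheme of [8] is first-order optimal in growing networks, under conditions that keep $N$ times the local threshold of smaller order than $\ln\gamma$. Censored local CuSum statistics for many streams are studied in [11], and limits with $N\to\infty$ but no budget in [12]; see also the survey [13]. We know of no earlier matching bounds for sensors with unrestricted memory in the regime considered here.

Some ingredients are borrowed. The logarithmic gain from reporting extreme values appears in distributed estimation [14], and weighted-sum charts go back to [15]. Our change of measure follows Lai [16]. The ball $\mathcal K$ below and its constant $4/\pi^2$ are Strassen's [17], and Lemma 3 is a form of the Schilder–Mogulskii estimate [18]. The product structure used for feedback is standard in communication complexity [19].

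Section II gives the model, Section III the results and proofs, and Section IV examples. Section V concludes.

*Notations:* $x\sim y$ means $x/y\to1$. $\mathbb E[U;A]$ is the expectation of $U\mathbf 1_A$, and $Q$ is the standard Gaussian tail function. $C$ denotes a constant that may change from line to line. We write $\ell=\ln\gamma$ and $\chi(z)=z-1-\ln z$.

## II. Problem Setup

### A. Minimax Quickest Change Detection

Sensor $i\in\{1,\dots,N\}$ observes $Y_{i,k}$ in slot $k\ge1$. Under $\mathbb P_\nu$ the observations are independent, with density $f_0$ for $k<\nu$ and $f_1$ for $k\ge\nu$. Under $\mathbb P_\infty$ there is no change. The two densities are known and have the same support.

Assume that $\ln(f_1/f_0)$ has variance $\theta^2\in(0,\infty)$ under $f_0$. Let $X_{i,k}$ be the log-likelihood ratio of $Y_{i,k}$, standardized to mean $0$ and variance $1$ under $f_0$. With $\psi(\lambda)=\ln\mathbb E_\infty e^{\lambda X_{1,1}}$,
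$$\ln\frac{f_1}{f_0}(Y_{i,k})=\theta X_{i,k}-\psi(\theta).$$
For the *Gaussian shift* from $\mathcal N(0,1)$ to $\mathcal N(\theta,1)$, we have $X_{i,k}=Y_{i,k}$ and $\psi(\lambda)=\lambda^2/2$.

Let $\mathcal F_k$ be the information held by the decision maker after slot $k$. For a stopping time $T\ge1$, Lorden's and Pollak's delays are
$$\mathcal D_L=\sup_\nu\operatorname*{ess\,sup}\mathbb E_\nu[(T-\nu+1)^+\mid\mathcal F_{\nu-1}],\qquad \mathcal D_P=\sup_\nu\mathbb E_\nu[T-\nu+1\mid T\ge\nu].$$
The second supremum is over those $\nu$ with $\mathbb P_\infty(T\ge\nu)>0$. Clearly $\mathcal D_P\le\mathcal D_L$. As in [1], the conditioning in $\mathcal D_L$ is on what the decision maker has received.

If every observation is received, CuSum minimizes $\mathcal D_L$ [4]. The usual centralized benchmark for weak or Gaussian signals is
$$d_c=\frac{2\ell}{N\theta^2}.$$

### B. Minimax Quickest Change Detection with an Energy Constraint

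Each sensor and the decision maker have independent random seeds. In slot $k$, sensor $i$ either sends a packet ($b_{i,k}=1$) or stays silent ($b_{i,k}=0$). The decision and the packet are arbitrary measurable functions of $k$, the sensor's seed and $Y_{i,1},\dots,Y_{i,k}$. The $\sigma$-algebra $\mathcal F_k$ is generated by the decision maker's seed and by all packets and silences up to slot $k$.

Let $B_k=\sum_i b_{i,k}$. A strategy is *admissible* if
$$\mathbb E_\infty T\ge\gamma\qquad\text{and}\qquad\sum_{k=1}^m\mathbb E_\infty B_k\le N\epsilon m\quad\text{for all }m. \tag{1}$$
The per-slot constraint of [1] implies the second condition.

**Problem 1.** Find the infimum $\mathcal D_L^*$ of $\mathcal D_L$ over admissible strategies.

**Problem 2.** Find the infimum $\mathcal D_P^*$ of $\mathcal D_P$ over admissible strategies.

Sending all stored data every $\lceil1/\epsilon\rceil$ slots adds at most $\lceil1/\epsilon\rceil$ to the delay of the centralized CuSum. The budget can therefore affect the leading term only if $1/\epsilon$ is at least comparable with the delay. We treat the case in which it is much larger.

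## III. Main Results

We first define the quantity $d$ that will turn out to be the optimal delay. We then prove the lower bound, construct a matching strategy, and finally allow feedback.

### A. A Variational Problem

Define
$$\varphi(x)=xe^x-e^x+1=\sum_{k\ge2}(k-1)\frac{x^k}{k!}.$$
We have $\varphi(x)\le\varphi(|x|)$. For $x\ge0$ and $0\le\rho\le1$, the function $\varphi$ is increasing and satisfies
$$\frac{x^2}2\le\varphi(x)\le\frac{x^2e^x}2,\quad \varphi(\rho x)\le\rho^2\varphi(x),\quad x^2e^x\le(2+x)\varphi(x),\quad e^x\le8+\varphi(x). \tag{2}$$
The first three statements follow by comparing series coefficients. The last follows by treating $x\le2$ and $x>2$ separately.

Let $\mathcal K$ be the set of absolutely continuous $h:[0,1]\to\mathbb R$ with $h(0)=0$ and $\int_0^1h'^2\le1$. Its elements satisfy $|h(x)-h(y)|\le|x-y|^{1/2}$. Put
$$\Psi(a)=\max_{h\in\mathcal K}\int_0^1\varphi(ah(x))\,dx .$$

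**Lemma 1.**

(a) *$\Psi$ is continuous and increasing, and $\Psi(\rho a)\le\rho^2\Psi(a)$ for $0\le\rho\le1$.*

(b) *$\Psi(a)\ge2a^2/\pi^2$. Moreover, $\Psi(a)\sim2a^2/\pi^2$ as $a\to0$, and $\ln\Psi(a)\sim a$ as $a\to\infty$.*

(c) *For $a>0$ there is a maximizer $h_a\in C^2$ with $\int h_a'^2=1$ and $h_a'>0$ on $[0,1)$. The function $h_a'(x)^2$ is proportional to $\varphi(ah_a(1))-\varphi(ah_a(x))$.*

*Proof.* The set $\mathcal K$ is compact in $C[0,1]$, so the maximum exists and is continuous in $a$. Replacing $h$ by $\int_0^x|h'|$ does not decrease the objective, so we may take $h'\ge0$. Now (a) follows from (2).

Wirtinger's inequality gives $\max_{\mathcal K}\int h^2=4/\pi^2$, attained by
$$h_0(x)=\frac{2\sqrt2}{\pi}\sin\frac{\pi x}2 .$$
Together with (2), this proves the first two claims of (b). For the third, $\Psi(a)\le\varphi(a)$, while $h_\infty(x)=x$ gives the value $((a-2)e^a+a+2)/a$.

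The constraint is active at a maximizer, so the Lagrange condition reads $\kappa h'(x)=\int_x^1\varphi'(ah(y))\,dy$ with $\kappa>0$. This gives the smoothness, the sign of $h'$, and $h'(1)=0$. Differentiating, multiplying by $h'$ and integrating gives the last claim. ∎

Let $d\in(0,1/(e\epsilon)]$ be the solution of
$$N\epsilon d\;\Psi\Big(\theta\sqrt{2d\ln\tfrac1{\epsilon d}}\Big)=\ell . \tag{3}$$
The left side is increasing on this interval, so there is at most one solution. Set
$$p=\epsilon d,\qquad u=\sqrt{2\ln(1/p)},\qquad\sigma=\theta\sqrt d,\qquad a=\sigma u .$$
Then (3) reads $Np\Psi(a)=\ell$.

**Assumption 1.** The parameters $(N,f_0,f_1,\epsilon,\gamma)$ vary along a sequence for which (3) has a solution and:

1. $d\to\infty$ and $\ln d=o(\ell)$;
2. $p\to0$;
3. $\sigma=o(u)$;
4. for each fixed $C$, $\psi(\lambda)=(1+o(1))\lambda^2/2$ uniformly in $|\lambda|\le Cu/\sqrt d$.

Item 2 says that transmissions are rare. Item 3 says that $d$ post-change samples do not typically move one sensor as far as its rarest affordable false excursions. Item 4 always holds for the Gaussian shift. By Taylor's theorem, it also holds if $u^2=o(d)$ and $\mathbb E_\infty e^{c|X_{1,1}|}$ stays bounded for some fixed $c>0$.

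Assumption 1 is in force in Sections III-B and III-C, where inequalities are asserted for all sufficiently late terms of the sequence. By passing to subsequences, we may and do assume that $a\to a_*\in[0,\infty]$. Note that $\sigma^2=o(a)$ and $a=o(u^2)$, and that $\sigma\to0$ if $a_*<\infty$.

**Remark 1.** Equation (3) has a simple reading. A sensor can afford to speak only on an event of probability about $p$. This confines its recent partial sums, read backward in time, to a path $u\sqrt d\,h$ with $h\in\mathcal K$. A change that occurred $xd$ slots earlier multiplies the probability of such a path by $e^{ah(x)}$. Finally, $\varphi(g)$ is the K-L divergence between Poisson laws with means $e^g$ and $1$.

### B. Lower Bound for All Feedback-Free Strategies

Fix $\delta\in(0,1)$ and put
$$n=\lfloor(1-\delta)d\rfloor,\qquad\lambda=\delta/8,\qquad\xi=\delta/6,\qquad\rho=1-\delta^2/64,\qquad v=\sigma^2e^{\sigma^2}.$$
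The next three lemmas concern one sensor, whose index we omit. Expectations and probabilities without a subscript are under $\mathbb P_\infty$.

Let $\Lambda_{s,t}$ be the likelihood ratio of $Y_s,\dots,Y_t$. By item 4, a stretch of $r\le d$ samples satisfies
$$0\le r\psi(\theta)\le\sigma^2,\qquad\ln\mathbb E\,\Lambda_{1,r}^{1+\lambda}\le\lambda\sigma^2. \tag{4}$$

Fix $\nu$ and the window $W=\{\nu,\dots,\nu+n-1\}$. Let $\mathcal H$ be generated by the sensor's seed and its observations before $\nu$. Let $A$ be the event that the sensor transmits during $W$, and let $\tau$ be the first such time. Put $\alpha=\mathbb P_\infty(A|\mathcal H)$ and $\beta=\mathbb P_\nu(A|\mathcal H)$.

We strengthen the decision maker by revealing $\mathcal H$ and, on $A$, all of the sensor's observations in $W$. This determines every packet sent up to the end of $W$. The likelihood ratio of the revealed data is
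$$Z=\Lambda_{\nu,\nu+n-1}\ \text{ on }A,\qquad Z=\frac{1-\beta}{1-\alpha}\ \text{ on }A^c .$$
Define the conditional Rényi divergence $R=\lambda^{-1}\ln\mathbb E[Z^{1+\lambda}|\mathcal H]$. Jensen's inequality and (4) give $0\le R\le\sigma^2$.

The first lemma charges all information, including that of silence, to the first transmission.

**Lemma 2.** *Let $G(x)=(1+4/u+2uv)\,\varphi((1+\lambda)x)+16uv$. Then*
$$R\le\mathbb E\big[G(|\ln\Lambda_{\nu,\tau}|);A\mid\mathcal H\big].$$

*Proof.* All expectations in this proof are conditional on $\mathcal H$. We may assume $\alpha>0$, since otherwise $R=0$. Write $\Lambda=\Lambda_{\nu,\tau}$, so that $\beta=\mathbb E[\Lambda;A]$.

Consider the convex function $F(z)=z(z^\lambda-1)/\lambda-(z-1)$. Since $\ln z\le(z^\lambda-1)/\lambda\le z-1$,
$$\frac{(z-1)^2}{2\max(1,z)}\le z\ln z-z+1\le F(z)\le(z-1)^2 .$$
Comparing series coefficients also gives $F(e^x)\le\varphi((1+\lambda)|x|)$.

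Suppose first that $\max(\alpha,\beta)\le1/u$. Since $\mathbb EZ=1$, we have $R\le\mathbb EF(Z)$. Integrating out the samples after $\tau$ and using (4),
$$\mathbb E[F(Z);A]\le\mathbb E[F(\Lambda)+v\Lambda^{1+\lambda};A].$$
The contribution of $A^c$ is at most $(\beta-\alpha)^2/(1-\alpha)\le2(\beta-\alpha)^2$. By Jensen's inequality,
$$\mathbb E[F(\Lambda);A]\ge\alpha F(\beta/\alpha)\ge\frac{(\beta-\alpha)^2}{2\max(\alpha,\beta)}\ge\frac u2(\beta-\alpha)^2 .$$
Hence $R\le\mathbb E[(1+4/u)F(\Lambda)+v\Lambda^{1+\lambda};A]$.

If instead $\max(\alpha,\beta)>1/u$, then
$$R\le\sigma^2\le uv(\alpha+\beta)=uv\,\mathbb E[1+\Lambda;A].$$

In both cases $R\le\mathbb E[(1+4/u)\varphi(y)+2uve^y;A]$, where $y=(1+\lambda)|\ln\Lambda|$. The last inequality in (2) completes the proof. ∎

Extend $(X_k)$ to $k\le0$ by independent pre-change variables, and let $S_{t,r}=X_t+\dots+X_{t-r+1}$. Call the time $t$ *regular* if there is $h\in\mathcal K$ such that
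$$\big|S_{t,r}-u\sqrt d\,h(r/d)\big|\le\xi u\sqrt d\qquad\text{for all integers }0\le r\le d .$$

**Lemma 3.** *The event $I$ that some $t\in W$ is not regular has probability at most $p^{1+\xi/2}$.*

*Proof.* Fix an integer $J\ge256/\xi^2$. Split the $2\lceil d\rceil$ slots ending at $\nu+n-1$ into $2J$ consecutive blocks whose lengths $n_j$ lie in $[d/(2J),2d/J]$. Let $\zeta_j$ be the sum of $X_k$ over block $j$, divided by $\sqrt{n_j}$.

There is a fixed finite set of unit vectors such that $|\zeta|>(1+\xi/2)u$ implies $\langle c,\zeta\rangle>(1+\xi/4)u$ for some $c$ in the set. By Chernoff's bound and item 4,
$$\mathbb P\big(|\zeta|>(1+\xi/2)u\big)\le p^{(1+\xi/4)^2-o(1)}.$$
Next apply Doob's inequality to the exponential of the partial sums within a block. By item 4, the probability that one of these sums exceeds $\xi u\sqrt d/8$ in absolute value is at most
$$2\exp\Big(-(1-o(1))\frac{\xi^2u^2d}{128\,n_j}\Big)\le p^{2-o(1)} .$$
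The union of all these events has probability at most $p^{1+\xi/2}$.

Outside this union, let $P$ be the polygon that interpolates the random walk at the block ends. It is within $\xi u\sqrt d/4$ of the walk. For $t\in W$, define
$$\tilde h(x)=\frac{P(t)-P(t-xd)}{u\sqrt d}.$$
Then $\int_0^1\tilde h'^2\le|\zeta|^2/u^2\le(1+\xi/2)^2$, and $\tilde h(r/d)$ is within $\xi/2$ of $S_{t,r}/(u\sqrt d)$. The function $h=\tilde h/(1+\xi/2)$ belongs to $\mathcal K$ and is within $\xi/2$ of $\tilde h$. Thus $t$ is regular. ∎

The next lemma bounds the value of one transmission, summed over all the change times it can serve.

**Lemma 4.** *Let $\bar G=(1+4/u+2uv)\Psi(\rho a)+16uv$. If $t$ is regular, then*
$$\sum_{r=1}^nG(|\ln\Lambda_{t-r+1,t}|)\le d\,\bar G. \tag{5}$$
*Moreover,*
$$\mathbb ER\le\sum_{t\in W}\mathbb E\big[b_t\,G(|\ln\Lambda_{\nu,t}|);\ t\text{ regular}\big]+\sigma^2p. \tag{6}$$

*Proof.* Let $h$ witness the regularity of $t$. We have $\ln\Lambda_{t-r+1,t}=\theta S_{t,r}-r\psi(\theta)$, and $\sigma^2/a+d^{-1/2}\le\xi$. Therefore
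$$|\ln\Lambda_{t-r+1,t}|\le a(|h(x)|+2\xi)\qquad\text{for }(r-1)/d\le x\le r/d .$$
Define $g$ to rise linearly from $0$ to $2\xi$ on $[0,\delta/2]$, and set
$$g(x)=2\xi+\Big|h\Big(\frac{(x-\delta/2)(1-\delta)}{1-\delta/2}\Big)\Big|\qquad\text{on }[\delta/2,1].$$
Then
$$\int_0^1g'^2\le\frac{8\xi^2}\delta+\frac{1-\delta}{1-\delta/2}\le1-\frac\delta4,$$
and $(1+\lambda)\sqrt{1-\delta/4}\le\rho$. Hence $(1+\lambda)g/\rho\in\mathcal K$, and
$$\frac1d\sum_{r=1}^n\varphi\big((1+\lambda)|\ln\Lambda_{t-r+1,t}|\big)\le\int_0^{1-\delta}\varphi\big((1+\lambda)a(|h|+2\xi)\big)\le\int_0^1\varphi\big((1+\lambda)ag\big)\le\Psi(\rho a).$$
This proves (5).

For (6), let $M=\max_{t\in W}|\ln\Lambda_{\nu,t}|$. By Lemma 2, it suffices to show that $\mathbb E[G(M);I]\le\sigma^2p$. Fix $s$ so large that $(1+\xi/2)(1-1/s)>1$.

We have $M\le\sigma M_0+\sigma^2$, where $M_0=d^{-1/2}\max_{t\in W}|X_\nu+\dots+X_t|$. Doob's inequality and item 4 give
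$$\mathbb P(M_0>x)\le2e^{-cx+c^2}\qquad\text{for }0<c\le u .$$
Taking $c=1$ gives $\|M^2\|_{2s}\le C\sigma^2(1+\sigma^2)$. Taking $c=8s\sigma$ gives $\|e^{2M}\|_{2s}\le Ce^{C\sigma^2}$. Since $\varphi((1+\lambda)M)\le2M^2e^{2M}$,
$$\|G(M)\|_s\le Cu\sigma^2e^{C\sigma^2}=\sigma^2p^{-o(1)},$$
where the last step uses item 3. Hölder's inequality and Lemma 3 now give the claim. ∎

**Theorem 3.1.** *Under Assumption 1, $\mathcal D_P^*\ge(1-o(1))\,d$.*

*Proof.* Take any sequence of admissible strategies. If $\mathbb E_\infty T=\infty$, replace $T$ by $T\wedge m$ with $m$ large. This preserves (1) and does not increase $\mathcal D_P$. We may thus assume $\gamma\le\Gamma:=\mathbb E_\infty T<\infty$. Put
$$w_\nu=\mathbb P_\infty(T\ge\nu),\qquad q_\nu=w_\nu-w_{\nu+n},\qquad\pi(\nu)=w_\nu/\Gamma .$$
Then $\pi$ is a probability distribution. Let $R_\nu$ be the sum of the variables $R$ over the sensors, and let $k_\nu=\mathbb ER_\nu$.

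*Step 1: the average information.* The weights $\tilde w_t=w_{\max(1,t-n+1)}$ are nonincreasing and have sum $\Gamma+n-1$. Summation by parts in (1) gives
$$\sum_t\tilde w_t\,\mathbb EB_t\le N\epsilon(\Gamma+n).$$
Multiply (6) by $w_\nu$ and sum over $\nu$ and over the sensors. For $t\in W$ we have $w_\nu\le\tilde w_t$, so exchanging the sums and applying (5) yields
$$\sum_\nu\pi(\nu)k_\nu\le Np\big[(1+d/\gamma)\bar G+\sigma^2\big]=\omega\ell,\qquad\omega:=\frac{(1+d/\gamma)\bar G+\sigma^2}{\Psi(a)} .$$
If $a_*<\infty$, then $uv=a^2e^{\sigma^2}/u=o(a^2)$ and $\sigma^2=o(a^2)$. If $a_*=\infty$, then $uv\le e^{o(a)}$. Lemma 1 therefore gives
$$\omega\le\rho^2+o(1)\ \text{ if }a_*<\infty,\qquad\omega\le e^{-(1-\rho-o(1))a}\ \text{ if }a_*=\infty. \tag{7}$$

*Step 2: choosing the change time.* Since $w$ is nonincreasing and $w_1=1$, summing over indices with positive weight gives
$$\sum_\nu\frac{q_\nu}{\sqrt{w_\nu}}\le n\sum_t\frac{w_t-w_{t+1}}{\sqrt{w_t}}\le2n .$$
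So the $\pi$-mean of $q_\nu w_\nu^{-3/2}$ is at most $2n/\gamma$. Two applications of Markov's inequality, with failure probabilities at most $\rho$ and $(1-\rho)/2$, give a $\nu$ with $w_\nu>0$ and
$$k_\nu\le\frac{\omega\ell}\rho,\qquad q_\nu\le\frac{4n\,w_\nu^{3/2}}{(1-\rho)\gamma}. \tag{8}$$

*Step 3: conditioning on the absence of an earlier alarm.* The probability $w_\nu$ may be very small, so this conditioning could favor unusually informative sensor states. We show that it does not.

Fix $\rho<\rho_1<\rho_2<1$ and put $x_j=\rho_j\ell+\frac12\ln(1/w_\nu)$ for $j=1,2$. There is no feedback and the seeds are independent, so $R_\nu$ is a sum of independent variables in $[0,\sigma^2]$. By (7) and (8), $k_\nu<x_1$. Chernoff's bound gives
$$\mathbb P_\infty(R_\nu>x_1)\le\exp\Big(-\frac{x_1}{\sigma^2}\,\chi(k_\nu/x_1)\Big).$$
If $a_*<\infty$, then $k_\nu/x_1\le\rho/\rho_1+o(1)$ and $\sigma\to0$. If $a_*=\infty$, then $\chi(k_\nu/x_1)\ge(1-\rho-o(1))a$ and $a/\sigma^2\to\infty$. In both cases $\chi(k_\nu/x_1)/\sigma^2\to\infty$. Hence
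$$\mathbb P_\infty(R_\nu>x_1)\le e^{-2x_1}=o(w_\nu).$$

*Step 4: change of measure.* The event $\{\nu\le T<\nu+n\}$ is determined by the revealed data and the decision maker's seed. The likelihood ratio of these data is $\prod_iZ_i$. Conditionally on all seeds and all observations before $\nu$,
$$\mathbb P_\nu\Big(\prod_iZ_i>e^{x_2}\Big)\le e^{-\lambda(x_2-R_\nu)} .$$
Both $R_\nu$ and $\{T\ge\nu\}$ are determined by this past, whose law is the same under $\mathbb P_\nu$ and $\mathbb P_\infty$. Consequently,
$$\mathbb P_\nu(\nu\le T<\nu+n)\le e^{x_2}q_\nu+\mathbb P_\infty(R_\nu>x_1)+w_\nu e^{-\lambda(\rho_2-\rho_1)\ell}.$$
By (8), the first term is at most $Cd\gamma^{\rho_2-1}w_\nu$. All three terms are thus $o(w_\nu)$, and $\mathcal D_P\ge(1-o(1))n$. Since $\delta$ is arbitrary, the theorem follows. ∎

### C. An Asymptotically Optimal Censoring Strategy

Fix $\delta\in(0,1)$ and an integer $J\ge1$. In this subsection,
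$$\Delta=\lceil(1+\delta)d/J\rceil,\qquad n=J\Delta,\qquad h=h_{a_*},$$
with $h_0$ and $h_\infty$ as in the proof of Lemma 1. Define a unit vector $c\in\mathbb R^n$ and constants $g_j$ by
$$c_r\propto h\Big(\frac rn\Big)-h\Big(\frac{r-1}n\Big),\qquad g_j=\Big(1+\frac\delta3\Big)a\,h\Big(\frac jJ\Big),\quad 1\le j\le J .$$

*Sensors.* Form $J$ disjoint groups of $\lfloor N/J\rfloor$ sensors. Note that $N=\ell/(p\Psi(a))\to\infty$, because $\Psi(a)\le e^{2a}=p^{-o(1)}$. At time $m\Delta$, $m\ge1$, each sensor of group $m\bmod J$ computes
$$U=\sum_{r=1}^nc_rX_{m\Delta-r+1}.$$
Samples with nonpositive index are simulated from $f_0$. The sensor sends a pulse if $U>z$ and randomizes if $U=z$, so that its pre-change sending probability is exactly $p$. Each sensor works on disjoint blocks and needs only one running sum.

*Decision maker.* Let $V_m$ be the number of pulses at time $m\Delta$, and let $\mu=\lfloor N/J\rfloor p$. Stop at the first time $m\Delta$ with $m\ge J$ and
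$$\Sigma_m:=\sum_{j=1}^J\big[g_jV_{m-J+j}-\mu(e^{g_j}-1)\big]\ge\ell .$$

**Lemma 5.** *If at least $j\Delta$ of the $n$ samples in $U$ are post-change, where $1\le j\le J$, then the sensor sends with probability at least $pe^{g_j}$.*

*Proof.* Since $h\in C^1$, we have $\max_r|c_r|=O(n^{-1/2})$. Item 4 gives $u^{-2}\ln\mathbb E_\infty e^{tuU}\to t^2/2$ for every real $t$. By the Gärtner–Ellis theorem [18],
$$\mathbb P_\infty\big(U>(1-\eta)u\big)=p^{(1-\eta)^2+o(1)}>p\qquad\text{for each }\eta\in(0,1).$$
Hence $z\ge(1-o(1))u$.

Let $A$ be the sending event. Let $\bar x\in\mathbb R^n$ be the $\mathbb P_\infty$-conditional mean of the samples given $A$, listed from newest to oldest. Then $\langle c,\bar x\rangle\ge z$. For any vector $y$ with entries $O(n^{-1/2})$, Jensen's inequality gives $e^{u\langle y,\bar x\rangle}\le p^{-1}\exp\sum_r\psi(uy_r)$. By item 4,
$$\langle y,\bar x\rangle\le\frac u2\big(1+|y|^2+o(1)\big). \tag{9}$$

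Suppose exactly $r$ samples are post-change. Let $s$ have its first $r$ entries equal to $n^{-1/2}$ and the others zero. Then $|s|\le1$. Also $\langle c,s\rangle\ge h(r/n)$, because the squared increments of $h$ sum to at most $1/n$. Applying (9) with $y=c-\eta s$ gives
$$\eta\langle s,\bar x\rangle\ge u\big(\eta\,h(r/n)-\eta^2/2-o(1)\big).$$
Since $\eta>0$ is arbitrary, $\langle s,\bar x\rangle\ge u(h(r/n)-o(1))$, uniformly in $r$.

The sending probability equals $p$ times the conditional mean, given $A$, of the likelihood ratio of the $r$ post-change samples. By Jensen's inequality it is at least
$$p\exp\big(\theta\sqrt n\,\langle s,\bar x\rangle-r\psi(\theta)\big)\ge p\exp\big(a(\sqrt{1+\delta}\,h(r/n)-o(1))\big).$$
This exceeds $pe^{g_j}$, because $h(r/n)\ge h(j/J)>0$ and $\sqrt{1+\delta}>1+\delta/3$. ∎

**Theorem 3.2.** *Under Assumption 1, the strategy above is admissible and satisfies*
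$$\mathcal D_L\le(1+o(1))(1+\delta)(1+1/J)\,d .$$

*Proof.* Each reporting time costs $\mu\le N\epsilon\Delta$ on average, so the energy constraint holds. The counts $V_m$ are independent binomial variables under every $\mathbb P_\nu$. It follows that $\mathbb E_\infty e^{\Sigma_m}\le1$, and so $\mathbb P_\infty(T\le t)\le t/(\Delta\gamma)\le t/(2\gamma)$. Integrating over $0\le t\le2\gamma$ gives $\mathbb E_\infty T\ge\gamma$.

Fix $\nu$ and let $m_0=\lceil(\nu-1)/\Delta\rceil$. Under $\mathbb P_\nu$, the statistics $\Sigma_{m_0+J},\Sigma_{m_0+2J},\dots$ are independent of each other and of $\mathcal F_{\nu-1}$. By Lemma 5, each one stochastically dominates the version in which the $j$th count has success probability $pe^{g_j}$. That version has mean
$$M=\mu\sum_{j=1}^J\varphi(g_j)\ge(1-o(1))Np\int_0^1\varphi\big((1+\delta/3)ah\big).$$
By (2), its variance is at most $\mu\sum_jg_j^2e^{g_j}\le(2+2a)M$.

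If $a_*<\infty$, then $\int\varphi(ah)\sim\Psi(a)$ by the choice of $h$, so $M\ge(1-o(1))(1+\delta/3)^2\ell$. If $a_*=\infty$, then $M\ge\ell e^{(\delta/3-o(1))a}$. In both cases $M\ge(1+\delta/2)\ell$ and $M/(1+a)\to\infty$.

By Chebyshev's inequality, each of the statistics reaches $\ell$ with probability $1-o(1)$, uniformly in $\nu$. The conditional delay is therefore at most $\Delta+(1+o(1))n$. ∎

### D. The Optimal Delay

**Theorem 3.3.** *Under Assumption 1, the solutions of Problems 1 and 2 satisfy*
$$\mathcal D_L^*\sim\mathcal D_P^*\sim d,$$
*where $d$ is the root of (3).*

*Proof.* Combine Theorems 3.1 and 3.2 with $\mathcal D_P^*\le\mathcal D_L^*$, and let $\delta\to0$ and $J\to\infty$. Every subsequence has a further subsequence along which $a$ converges in $[0,\infty]$, so the conclusion holds for the whole sequence. ∎

For the weakest signals the root has a closed form.

**Corollary 1.** *Let*
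$$\hat d=\frac\pi2\sqrt{\frac{d_c}{\epsilon\,\ln\frac1{\epsilon d_c}}}\,.$$
*Suppose that $\epsilon d_c\to0$, $\hat d\to\infty$, $\ln\hat d=o(\ell)$ and $\theta^2\hat d\ln\frac1{\epsilon d_c}\to0$. Suppose also that either the model is the Gaussian shift, or $\ln\frac1{\epsilon d_c}=o(\hat d)$ and $\mathbb E_\infty e^{c|X_{1,1}|}$ is bounded for some fixed $c>0$. Then $\mathcal D_L^*\sim\mathcal D_P^*\sim\hat d$, and the weights of Section III-C are asymptotically $\sqrt{2/n}\,\cos\frac{\pi r}{2n}$.*

*Proof.* We have $\epsilon\hat d\to0$ and $\ln\frac1{\epsilon\hat d}\sim\frac12\ln\frac1{\epsilon d_c}$. By Lemma 1(b), for fixed $t>0$ the left side of (3) at $t\hat d$ is asymptotic to $t^2\ell$. Hence $d\sim\hat d$, Assumption 1 holds, and $a_*=0$. ∎

**Remark 2.** In this range the delay grows roughly like $\sqrt{\ln\gamma}$. Up to the logarithmic factor, it is the geometric mean of the centralized delay and the mean time between transmissions. The shape of the filter enters the constant through $\int h^2$. Equal weights on a fraction $r$ of the window give $\int h^2=r-2r^2/3\le3/8$, whereas the quarter cosine gives $4/\pi^2$.

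### E. The Value of Feedback

Now let each sensor's action in slot $k$ depend also on $\mathcal F_{k-1}$, at no cost. Constraint (1) alone could then be met by crediting the silence that follows an early alarm. We therefore also require
$$\mathbb E_\infty\sum_{k\le T\wedge m}B_k\le N\epsilon\,\mathbb E_\infty[T\wedge m]\qquad\text{for all }m. \tag{10}$$
In the strategy of Section III-C, $B_k$ is independent of $\mathcal F_{k-1}$, so (10) follows from (1) by summation by parts. Adding (10) thus leaves Theorem 3.3 unchanged. Define
$$d_f=\frac1{\theta\sqrt{N\epsilon\ln(N\theta^2/\epsilon)}}\,.$$

**Theorem 3.4.** *Consider the Gaussian shift under the conditions of Corollary 1, and suppose that $\ln(N\theta^2/\epsilon)=O(d_f)$. With feedback, and subject to (1) and (10), the optimal Lorden and Pollak delays are both $\Theta(d_c+d_f)$. This is $o(\hat d)$.*

*Proof.* Define $p_f,u_f,\sigma_f,a_f$ from $d_f$ as $p,u,\sigma,a$ were defined from $d$. Since $N\theta^2/\epsilon=2\ell/(\epsilon d_c)$, the hypotheses give
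$$d_f\to\infty,\quad d_c+d_f=o(\hat d),\quad p_f\to0,\quad u_f^2\sim\ln(N\theta^2/\epsilon),\quad a_f\to0,\quad Np_fa_f^2\to1 .$$

*Lower bound.* Truncate $T$ and define $w_\nu,q_\nu,\pi$ as in Theorem 3.1, for a window length $n$ to be chosen. The $\pi$-mean of $q_\nu/w_\nu$ is at most $n/\gamma$.

First take $n=\lfloor d_c/4\rfloor$. We may assume $d_c\ge4$, since every delay is at least $1$. For some $\nu$, the Cauchy–Schwarz inequality applied to the full likelihood ratio gives
$$\mathbb P_\nu(T<\nu+n\mid T\ge\nu)\le\big(e^{Nn\theta^2}n/\gamma\big)^{1/2}\to0 .$$
Thus $\mathcal D_P=\Omega(d_c)$.

Next take $n=\lfloor\eta d_f\rfloor$ with a small fixed $\eta>0$. By (10) and Markov's inequality, there is a $\nu$ such that $q_\nu/w_\nu\le3n/\gamma$ and, given $T\ge\nu$, the expected number of packets in $W$ up to time $T$ is at most $3N\epsilon n$.

Condition on all seeds and all observations before $\nu$, with $T\ge\nu$. Let $\Pi$ be the record of packets and silences in $W$ up to $T$. Each new entry depends only on the earlier record and on one sensor's data. By induction, the sensors' data remain independent given $\Pi$. Let $\Lambda_i$ be the likelihood ratio of sensor $i$'s samples in $W$, and let $Z_i=\mathbb E_\infty[\Lambda_i|\Pi]$. The likelihood ratio of $\Pi$ is then $\prod_iZ_i$, and the K-L divergence of its pre-change law from its post-change law is $\sum_i\mathbb E_\infty\chi(Z_i)$.

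Let $A_i$ be the event that sensor $i$ sends a packet recorded in $\Pi$. Condition further on the data of the other sensors, so that $\Pi$ is constant on $A_i^c$. Put $\alpha=\mathbb P_\infty(A_i)$ and $\beta=\mathbb E_\infty[\Lambda_i;A_i]$ under this conditioning. By Jensen's inequality, $\mathbb E_\infty\chi(Z_i)$ is at most the mean of
$$\mathbb E_\infty[\chi(\Lambda_i);A_i]+(1-\alpha)\,\chi\Big(\frac{1-\beta}{1-\alpha}\Big).$$
If $\max(\alpha,\beta)\le\frac12$, then $\chi(z)\le(z-1)^2/z$ bounds the second term by $2(\beta-\alpha)^2\le\mathbb E_\infty[(\Lambda_i-1)^2;A_i]$. Otherwise that term is at most $\mathbb E_\infty\chi(\Lambda_i)\le\sigma_f^2/2\le\sigma_f^2(\alpha+\beta)$. Removing the conditioning on the other sensors,
$$\mathbb E_\infty\chi(Z_i)\le\mathbb E_\infty[H_i;A_i],\qquad H_i=\chi(\Lambda_i)+(\Lambda_i-1)^2+\sigma_f^2(1+\Lambda_i).$$

The variable $\ln\Lambda_i$ is Gaussian with variance at most $\sigma_f^2$. Outside an event of probability at most $2p_f^4$, we have $|\ln\Lambda_i|\le3a_f$ and hence $H_i\le Ca_f^2$. Also $\|H_i\|_2\le C\sigma_f^2$. Therefore
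$$\mathbb E_\infty\chi(Z_i)\le Ca_f^2\big(\mathbb P_\infty(A_i)+p_f^2\big),$$
with $C$ independent of $\eta$.

Summing over $i$ and averaging over the past bounds the divergence by $Ca_f^2(3\eta Np_f+Np_f^2)=3C\eta+o(1)$. For small $\eta$, Pinsker's inequality gives $\mathbb P_\nu(T<\nu+n\mid T\ge\nu)\le\frac12$. Thus $\mathcal D_P=\Omega(d_f)$.

*Upper bound.* Let $n=\lceil L(d_c+d_f)\rceil$ with a large constant $L$, and put $s=\theta\sqrt n$, which tends to $0$. All sensors use the same consecutive blocks of $n$ samples and compute the block sum divided by $\sqrt n$.

Put $p_j=4^jp_f$ and $z_j=Q^{-1}(p_j)$ for $0\le j\le j_*$, where $j_*$ is the last index with $z_j\ge2$. Let
$$\eta_j=\min(1,sz_j/2),\qquad K_j=Np_j\eta_j^2 .$$
Stage $j$ for block $m$ takes place in slot $mn+j$. Every sensor whose normalized sum exceeds $z_j$ sends a pulse, and the stage *passes* if there are at least $Np_j(1+\eta_j/2)$ pulses. Stage $0$ is always held, and each later stage is held only if the previous one passed. An alarm is raised when stage $j_*$ passes. Since $j_*=O(u_f^2)=O(d_f)$, all stages fit within $n$ slots for large $L$.

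For a block that is entirely post-change, the sending probability at stage $j$ is
$$Q(z_j-s)\ge p_je^{sz_j-s^2/2}\ge p_j(1+\eta_j).$$
By Chernoff's bounds, the count of stage $j$ reaches its threshold with probability at most $e^{-K_j/12}$ before the change. For a post-change block it falls short with probability at most $e^{-K_j/16}$.

Because $Q(z)e^{z^2/2}$ is decreasing, $Q(\sqrt2z)\le e^{-2}Q(z)<Q(z)/4$ for $z\ge2$. This implies $z_{j+1}^2\ge z_j^2/2$, and so $K_{j+1}\ge2K_j$. Moreover, $Np_f\to\infty$ and $z_0\sim u_f$ give $K_0\ge L/5$. Finally, $p_{j_*}>Q(2)/4$ and $s^2\ge2L\ell/N$ give $K_{j_*}\ge Q(2)L\ell/2$.

For large $L$, a pre-change block thus causes an alarm with probability at most $1/\gamma$, and a post-change block does so with probability at least $\frac12$. Hence $\mathbb E_\infty T\ge\gamma$ and $\mathcal D_L\le4n$.

By the Cauchy–Schwarz inequality, the expected pre-change cost of one block is at most
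$$Np_f+\sum_{j<j_*}2Np_{j+1}e^{-K_j/24}\le2Np_f\le N\epsilon n .$$
The cost of block $m$ is incurred from slot $mn$ on and is independent of $\{T\ge mn\}$. This gives both (1) and (10). ∎

## IV. Examples

The examples below evaluate the asymptotic formulas. They are not simulations.

*Example 1.* Take the Gaussian shift with $\theta=N^{-1/2}$ and $\epsilon=1/N$, so that the whole network may send one packet per slot on average. Let $\ln\gamma=N^\zeta$ with $0<\zeta<1$. The centralized benchmark is $d_c=2N^\zeta$. Corollary 1 gives
$$\mathcal D_L^*\sim\mathcal D_P^*\sim\frac{\pi N^{(1+\zeta)/2}}{\sqrt{2(1-\zeta)\ln N}} .$$
With feedback, Theorem 3.4 gives the order $N^\zeta+\sqrt{N/\ln N}$. For $\zeta\ge\frac12$, feedback restores the centralized order, which no amount of sensor memory or packet length can do.

*Example 2.* Keep $\epsilon$ and $\gamma$ as in Example 1, but let the variance of a centered Gaussian change from $1$ to $1+\sqrt{2/N}$. Then $X=(Y^2-1)/\sqrt2$ and $\theta\sim N^{-1/2}$. Corollary 1 gives the same feedback-free delay as in Example 1. The sensors now apply the cosine weights to $Y^2-1$.

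*Example 3.* Take the shift from $\mathcal N(0,1)$ to $\mathcal N(1,1)$ that is simulated in [1], with $\epsilon=1/N$. Suppose that $\ln\ell=o(\ln N)$ and $(\ln\ell)^2/\ln N\to\infty$. Solving (3) with $\ln\Psi(a)\sim a$ shows that Assumption 1 holds with $a_*=\infty$, and that
$$\mathcal D_L^*\sim\mathcal D_P^*\sim\frac{(\ln\ln\gamma)^2}{2\ln N}.$$
In this case equal weights are asymptotically optimal.

## V. Conclusion and Future Work

For many weak sensors that transmit rarely and receive no feedback, equation (3) gives the first-order trade-off among delay, false alarms and energy. Threshold censoring of a suitable weighted sum is optimal among all such strategies, and the packets need no content. For the weakest Gaussian signals, feedback improves the delay by an unbounded factor.

Three questions remain open. The first is the optimal constant when $\epsilon d$ tends to a positive limit, where Lemma 3 no longer confines the paths. The second is the sharp constant with feedback. The third is the effect of randomness shared by the sensors, which Step 3 of Theorem 3.1 excludes.
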